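# Near-Optimal Individual Last-Iterate Convergence in Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning in $N$-player smooth monotone games with gradient feedback. The accelerated optimistic gradient (AOG) algorithm of Cai and Zheng has the optimal $\mathcal O(1/T)$ last-iterate rate, where error is measured on the payoff scale of the whole game. We ask what is possible when each player's error is measured on her own scale. Equivalently, we ask for the best rate in Rosen's weighted monotone games that does not depend on the weights.

For every fixed $N\ge2$, the answer is $T^{-1/N}$, up to a factor $(\log T)^{1/N}$. The lower bound holds for all algorithms, including randomized and centralized ones that know the scales. It also shows that any guarantee with a better exponent must depend polynomially on the ratio between the scales. The upper bound is dimension-free and is attained by AOG with anchor weight of order $t^{-1/N}$ in place of $1/t$. The slowdown comes from having to play well in every round: if only one round $T$, known in advance, is judged, the same update achieves $\mathcal O(\log T/T)$.

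## 1 Introduction

In multi-agent online learning, players repeatedly play an unknown game and adjust their actions using the gradients of their own losses. For smooth monotone games (Rosen, 1965), the speed at which actual play approaches equilibrium appears to be settled. The optimistic gradient algorithm has last-iterate rate $\Theta(1/\sqrt T)$ (Golowich et al., 2020; Cai et al., 2022). The AOG algorithm of Cai and Zheng (2023) is no-regret and has gap $\mathcal O(LD^2/T)$ in every round $T$. This matches the lower bounds for first-order methods (Ouyang and Xu, 2021; Yoon and Ryu, 2021).

Here $D$ is the diameter of the action space and $L$ is the Lipschitz constant of the whole game. The constant $L$ is set by the player with the largest stakes. If the gradient of player $i$ is $L_i$-Lipschitz with $L_i\ll L$, the bound can be small while she is still far from a best response. The guarantee she would want has $L_i$ in place of $L$. Like the Nash equilibria themselves, such a guarantee is unaffected by the units in which each player measures her loss. This leads to the following question.

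> *How fast can **every** player approach a best response, **on her own payoff scale**, in a monotone game?* $\quad(*)$

The same question arises from Rosen's original definition, which only requires the game to become monotone after each loss is multiplied by a positive weight. In that language, $(*)$ asks for the best rate that is uniform over the weights.

### 1.1 Our Contributions

The *relative gap* of an action profile is the largest, over players $i$, of the gap of player $i$ divided by $L_iD^2$. Let $\kappa=\max_iL_i/\min_iL_i$. A guarantee is *anytime* if it holds in all rounds of a single run.

**Main contribution.** We determine the exponent in $(*)$ for every $N\ge2$.

- **Lower bound.** No algorithm has an anytime guarantee of $o((T\log T)^{-1/N})$ on the relative gap (Theorem 1). Any exponent better than $1/N$ costs a power of $\kappa$ (Corollary 1).
- **Upper bound.** AOG with a slower anchor schedule has relative gap at most $1000N\,T^{-1/N}$ in every round $T\ge2$ (Theorem 2). Each player needs to know only $N$ and her own $L_i$.

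So the accelerated rate is lost already with two players, and each additional player lowers the exponent.

**Known horizon and regret.** If the round $T$ to be judged is known, a constant anchor weight gives relative gap $\mathcal O(N^2\log T/T)$ (Theorem 3). By Theorem 1, no doubling trick can make this anytime. We also give no-regret versions of the anytime algorithm (Theorem 4). For two players, the regret is optimal and the rate is optimal up to $\sqrt{\log T}$.

| Result | Rounds judged | Relative gap | Adversarial regret |
|---|---|---|---|
| AOG (see Remark 2) | all | $\mathcal O(\sqrt\kappa/T)$ | $\mathcal O(\sqrt T)$ |
| **Theorem 1**, any algorithm | all | $\Omega((T\log T)^{-1/N})$ | unrestricted |
| **Theorems 2 and 4(a)** | all | $\mathcal O(T^{-1/N})$ | $\mathcal O(T^{1-1/N})$ |
| **Theorem 4(b)** | all | $\mathcal O(T^{-1/(4N)})$ | $\mathcal O(\sqrt T)$ |
| **Theorem 3** | one, known | $\mathcal O(\log T/T)$ | not studied |

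*Table 1. Rates for fixed $N\ge2$. The last four rows concern guarantees that do not depend on $\kappa$.*

**Technique.** A small player can react strongly to a large one without destroying monotonicity. At accuracy $\delta$, each player can be forced to travel $1/\delta$ times as far as the player above her. Our hard game uses this to arrange the approximate equilibria along a winding path of length about $\delta^{-(N-1)}$. Hidden random features punish steps much longer than $\delta$, so the path takes about $\delta^{-N}$ rounds. The upper bound shows that anchor weight $\delta$ limits the amplification to $\mathcal O(1/\delta)$ per player in every monotone game.

## 2 Preliminaries

**Basic notation.** We write $\|\cdot\|$ for the Euclidean norm and $s_+=\max\{s,0\}$. For a closed convex set $\mathcal X$, $\Pi_{\mathcal X}$ is the projection and $N_{\mathcal X}(x)$ is the normal cone at $x$. Recall that $x=\Pi_{\mathcal X}[x+c]$ if and only if $c\in N_{\mathcal X}(x)$.

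### 2.1 Monotone Games and the Relative Gap

There are $N\ge2$ players. Player $i$ chooses $x^i$ in a compact convex set $\mathcal X^i$, and $\mathcal X=\prod_i\mathcal X^i$ has diameter at most $D$. Her loss $\ell^i$ is continuous on $\mathcal X$ and convex in $x^i$. Her gradient $V^i=\nabla_{x^i}\ell^i$ satisfies
$$\|V^i(x)-V^i(x')\|\le L_i\|x-x'\|\qquad\text{for all }x,x'\in\mathcal X .$$
The game is *weighted monotone* if there are $\lambda_1,\dots,\lambda_N>0$ such that
$$\sum_i\lambda_i\langle V^i(x)-V^i(x'),x^i-x'^i\rangle\ge0\qquad\text{for all }x,x'\in\mathcal X. \tag{1}$$
It is *monotone* if (1) holds with equal weights.

**Definition 1.** The gap of player $i$ and the relative gap are
$$\mathrm{Gap}^i(x)=\max_{v\in\mathcal X^i}\langle V^i(x),x^i-v\rangle,\qquad \mathrm{RGap}(x)=\max_i\frac{\mathrm{Gap}^i(x)}{L_iD^2}.$$

The usual gap function is $\sum_i\mathrm{Gap}^i$. Multiplying $\ell^i$ and $L_i$ by the same constant leaves $\mathrm{RGap}$ unchanged. We prove the lower bound for monotone games, and the upper bounds for weighted monotone games with unknown weights.

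### 2.2 Learning Algorithms and Regret

In the lower bound, an *algorithm* is any measurable, possibly randomized, rule that knows the action sets and $L_1,\dots,L_N$. In round $t$ it chooses the entire profile $x_t$, and then observes $\ell^i(x_t)$ and $V^i(x_t)$ for all $i$.

In the upper bounds, each player sees only her own gradient. Her *regret* against a sequence of convex losses is her cumulative loss minus that of the best fixed action.

## 3 A Lower Bound for All Learning Algorithms

**Theorem 1 (Lower Bound).** *For every $N\ge2$ there is $c_N>0$ such that the following holds for all sufficiently large integers $m$. There is a distribution over $N$-player monotone games, with common action sets, common constants $L_i$, and $\kappa=m^{8(N-1)}$, such that for every algorithm, with probability at least $9/10$,*
$$\mathrm{RGap}(x_t)\ge c_N\,(t\log m)^{-1/N}\quad\text{for some } m<t\le m^{4N}.$$

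**Corollary 1.** *Suppose that in every $N$-player monotone game an algorithm guarantees, with probability at least $1/2$, that $\mathrm{RGap}(x_t)\le C\kappa^\sigma t^{-\alpha}$ for all $t\ge2$. If $\alpha>1/N$, then*
$$\sigma\ge\frac{\alpha-1/N}{8(N-1)}.$$

*Proof.* The guarantee and the event of Theorem 1 hold together with positive probability. Hence $Cm^{8(N-1)\sigma}\ge c_Nm^{\alpha-1/N}(\log m)^{-1/N}$ for all large $m$. ∎

**Remark 1.** The slowdown also affects the actual gain from deviating. Suppose $\mathrm{Gap}^i(x)\ge\rho L_iD^2$ with $\rho\le1$. By smoothness, moving a fraction $\rho$ of the way to the maximizer in Definition 1 lowers $\ell^i$ by at least $\rho^2L_iD^2/2$. So in Theorem 1 some player can gain $\Omega((t\log t)^{-2/N})\,L_iD^2$.

**A Sketch of the Proof.** Player 1 must eventually move a constant distance in a direction that stays hidden for $m$ rounds. As she moves, the best response of player 2 zigzags, that of player 3 zigzags faster, and so on. Approximate equilibrium play must then pass through every cell of an $(N-1)$-dimensional grid of mesh $\delta$.

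The last player enforces two speed limits. One of her coordinates must match a random function of the others' actions, which prevents jumps between cells. Her other coordinate must cross each cell, where it may meet a wall at a random height, and this costs about $1/\delta$ rounds per cell. The required accuracy improves over time, so we place $\Theta(\log m)$ grids of decreasing mesh one after another.

### 3.1 The Hard Games

Throughout this section $N$ is fixed and $m$ is large.

**Parameters.** Let $K=\lceil3\log_2m\rceil$. Let $\Delta$ be the largest power of $1/2$ with $\Delta\le1/(8K)$, and let $\delta_0$ be the largest power of $1/2$ with $\delta_0^N\le\Delta/(8m)$. For $0\le k\le K$ put
$$T_k=2^{Nk}m,\qquad\delta_k=2^{-k}\delta_0,\qquad\varepsilon_k=\delta_k/1024,$$
and let $\nu=\delta_K/64$. For $1\le k\le K$, *stage $k$* consists of the rounds $T_{k-1}<t\le T_k$. Its interval is
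$$I_k=[a_k,b_k]=\left[\tfrac14+(2k-1)\Delta,\ \tfrac14+2k\Delta\right]\subseteq\left[\tfrac14,\tfrac12\right].$$
We have $\delta_K\le m^{-3}$ and $T_K\le m^{4N}$. Also $\delta_0/\Delta\to0$ and $\nu m^4\to\infty$ as $m\to\infty$. In particular, $a_k$ and $b_k$ are multiples of $\delta_k$, and the $\delta_0$-neighborhoods of the intervals are disjoint and lie to the right of $1/4$.

**Player 1.** She chooses $w$ in the unit ball of $(\mathbb R^n)^{m+1}$, where $n=m^5$. For $1\le j\le m+1$, let $e_j$ be supported on the $j$th block, with independent uniform entries $\pm1/\sqrt n$. These vectors are orthonormal. Set
$$u^1=2\langle w,e_{m+1}\rangle,\qquad\gamma=\frac1{2\sqrt m},\qquad\tau=\frac{\gamma}{4(m+1)}.$$
With $s_0=\gamma$, $s_j=\langle w,e_j\rangle$ for $1\le j\le m$, and $s_{m+1}=\gamma u^1$, define
$$f^1(w)=\frac12\sum_{j=1}^{m+1}(s_{j-1}-s_j-\tau)_+^2+\frac\nu2\|w\|^2 .$$

**The other players.** Player $i$, for $1<i<N$, chooses $u^i\in[-4,4]$. Player $N$ chooses $(u^N,z)\in[-4,4]^2$. We call $p=(u^1,\dots,u^{N-1})$ the *position* and write $y=u^N$. Let $\varphi(s)=6\operatorname{dist}(s,\mathbb Z)-1\in[-1,2]$. For $2\le i\le N$ put
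$$Z^i=\nu u^i+\sum_{k=1}^K\big(\delta_k-\operatorname{dist}(u^1,I_k)\big)_+\big(u^i-\varphi(u^{i-1}/\delta_k)\big).$$

**Rooms and walls.** A *room* of stage $k$ is an open cube of side $\delta_k$, with vertices in $\delta_k\mathbb Z^{N-1}$, contained in $I_k\times[0,1]^{N-2}$. The number of such rooms is
$$M_k=\Delta\delta_k^{-(N-1)}\ge8T_k\delta_k. \tag{2}$$
Each room $Q$ has a wall at height $h_Q$. With probability $15/16$ we set $h_Q=\infty$. Otherwise $h_Q$ is uniform on $\{0,\delta_k,\dots,1-\delta_k\}$. For $p$ in a room $Q$ of stage $k$, let
$$W(p,y)=\min\{\delta_k/8,\ \operatorname{dist}_\infty(p,Q^c),\ (y-h_Q)_+\}.$$
If $p$ is in no room, let $W(p,y)=0$.

**Tents.** The *tents* of stage $k$ are the lattice tents
$$\psi(p)=\big(\tfrac{\delta_k}{16}-\|p-v\|_\infty\big)_+,\qquad v\in\tfrac{\delta_k}{16}\mathbb Z^{N-1}\cap\big(I_k\times[-4,4]^{N-2}\big),$$
together with one exit tent, $\psi(p)=\big(\tfrac{\delta_k}{16}-(b_k-u^1)_+\big)_+$. Whenever $u^1\in I_k$, some lattice tent of stage $k$ has $\psi(p)\ge\delta_k/32$. Let
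$$\Phi(p)=\sum_\psi\xi_\psi\,\psi(p),$$
where the sum is over the tents of all stages and each $\xi_\psi$ is uniform on $[0,1]$. At most $2^{N-1}$ lattice tents are positive at any point, so $0\le\Phi\le2^N\delta_0\le1$. All the variables $e_j,h_Q,\xi_\psi$ are independent.

**Losses.** Integrating in the player's own coordinate, set
$$f^i=\int_0^{u^i}Z^i\quad(1<i<N),\qquad f^N=\int_0^{y}(Z^N+W)+\frac12\big(z-\Phi(p)\big)^2 .$$
The game has losses $\ell^i=m^{-8(i-1)}f^i$.

**Proposition 1.** *Every realization of the game is monotone. One can take $L_i=Bm^{-8(i-1)}$, with $B$ and $D$ depending only on $N$.*

**Proposition 2.** *For every algorithm, with probability $1-\mathcal O(1/m)$ we have $u^1_t\le1/8$ for all $t\le m$.*

Both propositions are proved in Appendix A.

### 3.2 Proof of Theorem 1

Call a round of stage $k$ *safe* if every player's gap, computed for the unscaled losses $f^i$, is at most $\varepsilon_k$. For $t$ in stage $k$, the choice of parameters gives $\delta_k\ge\frac14(128Kt)^{-1/N}$. An unsafe round therefore has
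$$\mathrm{RGap}(x_t)>\frac{\varepsilon_k}{BD^2}\ge c_N(t\log m)^{-1/N}.$$
It suffices to show that, with probability at least $9/10$, some round in $(m,T_K]$ is unsafe.

We first describe the safe profiles.

**Lemma 1.** *In a safe round of stage $k$:*

*(a) $|z-\Phi(p)|\le\varepsilon_k$.*

*(b) If $u^1\in I_k$, then $|Z^N+W|\le\varepsilon_k$ and*
$$|u^i-\varphi(u^{i-1}/\delta_k)|\le\tfrac14\qquad(2\le i\le N). \tag{3}$$

*(c) If $k=K$, then $u^1>1/2$.*

*Proof.* A coordinate $u\in[-4,4]$ with partial derivative $g$ contributes $gu+4|g|\ge0$ to its owner's gap. This is at least $|g|$, provided that $g>0$ implies $u\ge-3$ and $g<0$ implies $u\le3$. The proviso holds for the coordinate $z$, which proves (a).

If $u^1\in I_k$, the partial derivative for $u^i$ is $\delta_k\big(u^i-\varphi(u^{i-1}/\delta_k)+\zeta\big)$. Here $|\zeta|\le\frac1{16}+\frac18$ accounts for $\nu u^i$ and, when $i=N$, for $W$. The proviso holds again, so this derivative is at most $\varepsilon_k$ in absolute value. This proves (b).

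If $u^1\le1/2$, then $\sum_j(s_{j-1}-s_j-\tau)\ge\gamma/4$. By Cauchy–Schwarz, $f^1(w)\ge1/(128m(m+1))$. The feasible point $\gamma\sum_{j\le m}e_j+\frac12e_{m+1}$ has loss at most $\nu/2$. By convexity, the gap of player 1 is at least the difference of these two values, which exceeds $\varepsilon_K$. This proves (c). ∎

The next lemma says that crossing $I_k$ safely in small steps requires a visit to every room.

**Lemma 2.** *Fix $k$ and write $\delta=\delta_k$. Consider a finite sequence of profiles whose consecutive positions are within $\delta/8$ in $\|\cdot\|_\infty$. Suppose that it starts with $u^1\le a_k$, ends with $u^1\ge b_k-\delta/2$, and satisfies (3) whenever $u^1\in I_k$. Then for every room $Q$ of stage $k$, some term has $p\in Q$ and $y\ge1$.*

*Proof.* Write $Q=\prod_{i<N}(q_i,q_i+\delta)$. We shrink the sequence once for each $i=1,\dots,N-1$. At the start of step $i$ we have a block of consecutive terms with the following properties:

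- $u^l\in(q_l,q_l+\delta)$ throughout the block, for all $l<i$;
- the first term has $u^i\le q_i$ and the last has $u^i\ge q_i+\delta/2$.

For $i=1$, the whole sequence is such a block.

End the new block at the first term with $u^i\ge q_i+\delta/2$. Start it just after the last earlier term with $u^i\le q_i$. Throughout the new block $q_i<u^i\le q_i+5\delta/8$, and its first term has $u^i\le q_i+\delta/8$. Hence $\varphi(u^i/\delta)\le-1/4$ at its first term and $\varphi(u^i/\delta)\ge5/4$ at its last.

All its terms have $u^1\in I_k$. So (3) gives $u^{i+1}\le0$ at the first term and $u^{i+1}\ge1$ at the last. For $i<N-1$ this is what step $i+1$ needs, since $0\le q_{i+1}\le1-\delta$. For $i=N-1$, the last term proves the lemma. ∎

**What the algorithm can know.** A room $Q$ is *exposed* in the first round $t$ with $p_t\in Q$ and $y_t>h_Q$. A round $t$ of stage $k$ is called

- a *jump* if some tent of stage $k$ has $\psi(p_t)\ge\delta_k/32$ and $\psi(p_s)=0$ for all $s<t$;
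- a *bet* if $p_t$ lies in a room of stage $k$ that was not exposed before round $t$, and $|Z^N(x_t)|>\varepsilon_k$;
- a *hit* if it exposes a room $Q$ of stage $k$ and $y_t<h_Q+\delta_k$.

**Lemma 3.** *(a) The probability that all rounds in $(m,T_K]$ are safe and one of them is a jump or a bet is at most $1/16$.*

*(b) With probability $1-o(1)$, every stage has more rooms with a finite wall than hits.*

*Proof.* Let $\mathcal F_t$ be generated by the algorithm's randomness, all the $e_j$, and the following data for each round $s\le t$:

- the coefficients $\xi_\psi$ of the tents with $\psi(p_s)>0$;
- the value $\min\{h_Q,y_s\}$, if $p_s$ lies in a room $Q$.

These data determine all losses and gradients in round $s$. So $x_t$ is $\mathcal F_{t-1}$-measurable, as are the events that round $t$ is a jump or a bet.

Each revealed item concerns a single one of the independent variables $\xi_\psi,h_Q$. Given $\mathcal F_{t-1}$, the unrevealed coefficients are therefore still independent and uniform. The height of an unexposed room has its prior law, conditioned on being at least every $y_s$ played in that room so far. For a room of stage $k$, this height is finite with probability at most $1/16$, and it takes any given finite value with probability at most $\delta_k/15$.

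(a) At a jump, condition also on all coefficients except that of the new tent. Then $\Phi(p_t)$ is uniform on an interval of length at least $\delta_k/32$. By Lemma 1(a), the round is safe with probability at most $64\varepsilon_k/\delta_k=1/16$. By Lemma 1(b), a bet can be safe only if $W\ne0$, which requires a finite wall. This also has probability at most $1/16$. Apply these bounds to the first round that is a jump or a bet.

(b) A hit requires $h_Q=\delta_k\lfloor y_t/\delta_k\rfloor$, so its conditional probability is at most $\delta_k/8$. By (2), these conditional probabilities sum to at most $M_k/64$ over stage $k$. The number of hits minus this sum is a martingale with variance at most $M_k/64$. By Chebyshev's inequality, there are at least $M_k/32$ hits with probability at most $64/M_k$.

The number of finite walls is binomial with mean $M_k/16$. It is at most $M_k/32$ with probability at most $64/M_k$. Finally, $M_k\ge2^k\Delta/\delta_0$ gives $\sum_k128/M_k\le128\delta_0/\Delta=o(1)$. ∎

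**Proof of Theorem 1.** We show that the following four events cannot all occur:

1. Every round in $(m,T_K]$ is safe.
2. There is no jump and no bet.
3. Every stage has more finite walls than hits.
4. $u^1_t\le1/8$ for all $t\le m$.

By Lemma 3 and Proposition 2, event 1 then has probability at most $1/16+o(1)\le1/10$, uniformly over algorithms.

Assume all four events. We prove by induction on $k$ that $u^1_t<b_k$ for all $t\le T_k$. By event 4 or the induction hypothesis, every round $t\le T_{k-1}$ has $u^1_t<a_k$. Suppose that $t^*\le T_k$ is the first round with $u^1\ge b_k$. Then $t^*$ belongs to stage $k$, and so does every earlier round with $u^1\in I_k$.

Since $t^*$ is not a jump, the exit tent was positive in an earlier round. That round has $b_k-\delta_k/16<u^1<b_k$. Moreover, no round before $t^*$ with $u^1\in I_k$ is a jump. Each such round therefore shares a lattice tent with an earlier round, whose position is within $\delta_k/8$ of its own.

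Follow these links backwards until $u^1<a_k$, and reverse the resulting sequence. It satisfies the hypotheses of Lemma 2, by Lemma 1(b). Finite walls have height less than $1$. So every room of stage $k$ with a finite wall is exposed before $t^*$, necessarily during stage $k$.

Consider the round that exposes such a room $Q$. There $u^2,\dots,u^N>0$, so (3) gives $\varphi(u^i/\delta_k)\ge-1/4$ for all $i<N$. This means $\operatorname{dist}_\infty(p,Q^c)\ge\delta_k/8$. The round is safe and is not a bet, so
$$W\le|Z^N+W|+|Z^N|\le2\varepsilon_k<\delta_k/8 .$$
The minimum defining $W$ is therefore attained by $y-h_Q$, and the round is a hit. Different rooms are exposed in different rounds, so this contradicts event 3. The induction is complete.

It follows that $u^1_{T_K}<b_K\le1/2$, which contradicts Lemma 1(c). ∎

## 4 A Matching Last-Iterate Convergence Rate

We use the AOG update with a general anchor schedule. Player $i$ starts from any $x_1^i\in\mathcal X^i$, with $g^i_{1/2}=0$ and $\eta_i=1/(9NL_i)$. In round $t$ she plays $x^i_{t+1/2}$ and receives $g^i_{t+1/2}=V^i(x_{t+1/2})$, where
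$$\begin{aligned}x^i_{t+1/2}&=\Pi_{\mathcal X^i}\big[x^i_t-\eta_ig^i_{t-1/2}+\beta_t(a^i_t-x^i_t)\big],\\ x^i_{t+1}&=\Pi_{\mathcal X^i}\big[x^i_t-\eta_ig^i_{t+1/2}+\beta_t(a^i_t-x^i_t)\big].\end{aligned}\tag{4}$$
The weights $\beta_t\in(0,\frac12]$ are non-increasing. From now on $a_t\in\mathcal X$ denotes the anchor, which equals $x_1$ except in Theorem 4(b). Cai and Zheng take $\beta_t=1/(t+1)$.

**Theorem 2 (Upper Bound).** *Suppose all players in a weighted monotone game use (4) with $\beta_t=\min\{\frac12,\,8t^{-1/N}\}$. Then for every $T\ge2$,*
$$\mathrm{RGap}(x_{T+1/2})\le1000N\,T^{-1/N}.$$

**A Sketch of the Proof.** A single potential in the weighted norm barely sees the players of small weight, so we use $N$ potentials. Sort the players by decreasing weight. Players $j,\dots,N$ face a monotone game that drifts as players $1,\dots,j-1$ move, and in this game player $j$ has the largest weight. The anchor contracts their potential at rate $\beta_t$. Hence player $j$ moves at most $\mathcal O(1/\beta_t)$ times as fast as her predecessors. The last player has error of order $\beta_t+1/(t\beta_t^{N-1})$, and our schedule balances the two terms.

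### 4.1 Proof of Theorem 2

Dividing $\ell^i$ by $L_i$ changes neither the iterates nor the relative gap, and it preserves (1) with new weights. So assume $L_i=1$ and $\eta_i=\eta=1/(9N)$. Relabel the players so that $\lambda_1\ge\dots\ge\lambda_N$. We may also assume that $\mathcal X$ has nonempty interior, since components of $V^i$ orthogonal to the affine hull of $\mathcal X^i$ affect neither the iterates nor the gaps.

For $v=(v^j,\dots,v^N)$ define
$$\|v\|_{(j)}^2=\sum_{i\ge j}\frac{\lambda_i}{\lambda_j}\|v^i\|^2,\qquad\text{so that}\qquad\|v^j\|\le\|v\|_{(j)}\le\|v\|. \tag{5}$$
For a product set, projections and normal cones in this inner product coincide with the Euclidean ones.

**Lemma 4.** *The operator $V$ is $3N$-Lipschitz in $\|\cdot\|_{(1)}$. Consequently, for any fixed $x^{<j}$, the map $v\mapsto\eta V^{\ge j}(x^{<j},v)$ is monotone and $\frac13$-Lipschitz in $\|\cdot\|_{(j)}$.*

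*Proof.* By Rademacher's theorem, $V$ has a Jacobian $J$ almost everywhere, and its blocks satisfy $\|J_{il}\|\le1$. The operator norm of $J$ in $\|\cdot\|_{(1)}$ is the Euclidean operator norm of the matrix $M$ with blocks $M_{il}=\sqrt{\lambda_i/\lambda_l}\,J_{il}$.

For $i\ge l$ we have $\|M_{il}\|\le1$. By (1), $M+M^\top$ is positive semidefinite. Its diagonal blocks have norm at most $2$, so all its blocks do. Hence every block of $M$ has norm at most $3$, and $\|M\|\le3N$. For a Lipschitz map on a convex body, an almost-everywhere bound on the derivative is a bound on the Lipschitz constant.

The second claim follows from this bound and (1), applied to profiles that agree on the players before $j$. ∎

The next lemma shows that one step contracts the regularized residual.

**Lemma 5.** *Let $F$ be monotone and $\frac13$-Lipschitz on a closed convex set $\Omega$ in a Euclidean space. Let $x,a\in\Omega$, $c\in N_\Omega(x)$, $\beta\in[0,\frac12]$, and let $g$ be any vector. Define*
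$$y=\Pi_\Omega[x-g+\beta(a-x)],\qquad x'=\Pi_\Omega[x-F(y)+\beta(a-x)],$$
*and $c'=x-F(y)+\beta(a-x)-x'\in N_\Omega(x')$. Define $R,R'\ge0$ by*
$$\begin{aligned}R^2&=\|F(x)+c+\beta(x-a)\|^2+\|F(x)-g\|^2,\\ R'^2&=\|F(x')+c'+\beta(x'-a)\|^2+\|F(x')-F(y)\|^2 .\end{aligned}$$
*Then:*

*(a) $R'\le(1-\beta/2)R$.*

*(b) $\|y-x\|\le2R$ and $\|y-x'\|\le2R$.*

*(c) Some $\tilde c\in N_\Omega(y)$ has $\|F(y)+\tilde c\|\le3R+\beta\|a-x\|$.*

*Proof.* Let $r,e$ be the two vectors in the definition of $R$, and let $r',e'$ be those in $R'$. Put $d=x-x'$ and $h=y-x'$. Then
$$r'=e'+(1-\beta)d,\qquad y=\Pi_\Omega[x+c-r+e].$$
Monotonicity and $\langle c',d\rangle\le0$ give $\langle r-r',d\rangle\ge\langle c,d\rangle+\beta\|d\|^2$. Equivalently, $\langle r,d\rangle\ge\|d\|^2+\langle e',d\rangle+\langle c,d\rangle$. Therefore
$$\|r\|^2\ge\|r-d\|^2+\|d+e'\|^2-\|e'\|^2+2\langle c,d\rangle. \tag{6}$$

The projection inequality for $y$, tested at $x'$, reads $\langle d-h+c-r+e,h\rangle\ge0$. Also $\langle c,h\rangle\le\langle c,d\rangle$, because $c\in N_\Omega(x)$. Thus $\|h\|^2\le\langle d-r+e,h\rangle+\langle c,d\rangle$, and Young's inequality gives
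$$\tfrac12\|h\|^2\le\|r-d\|^2+\|e\|^2+\langle c,d\rangle. \tag{7}$$
Since $\langle c,d\rangle\ge0$, (6) and (7) yield
$$R^2\ge\|d+e'\|^2+\tfrac12\|h\|^2-\|e'\|^2 .$$

Now use $\|e'\|\le\|h\|/3$. It gives both $R^2\ge\frac7{18}\|h\|^2$ and $R^2\ge\|d+e'\|^2+3\|e'\|^2$. As $r'=(1-\beta)(d+e')+\beta e'$, convexity gives
$$R'^2\le(1-\beta)\|d+e'\|^2+(1+\beta)\|e'\|^2\le(1-\beta)R^2 .$$
This proves (a) and the second bound in (b).

Since $x=\Pi_\Omega[x+c]$, we have $\|y-x\|\le\|r-e\|\le\sqrt2R$, which completes (b). For (c), take $\tilde c=x-g+\beta(a-x)-y$. Then
$$F(y)+\tilde c=\big(F(y)-F(x)\big)+(x-y)+e+\beta(a-x),$$
and $\frac43\sqrt2+1\le3$. ∎

**Potential functions.** Write $y_t=x_{t+1/2}$ and $F^j_t(v)=\eta V^{\ge j}(y_t^{<j},v)$. For $t\ge2$, let
$$c_t=x_{t-1}-\eta V(y_{t-1})+\beta_{t-1}(a_{t-1}-x_{t-1})-x_t\in N_{\mathcal X}(x_t).$$
With all vectors restricted to players $j,\dots,N$, define $R_t^j\ge0$ by
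$$(R^j_t)^2=\big\|F^j_t(x_t)+c_t+\beta_t(x_t-a_t)\big\|_{(j)}^2+\big\|F^j_t(x_t)-\eta V^{\ge j}(y_{t-1})\big\|_{(j)}^2 .$$
The second vector has norm at most $\eta\sqrt ND\le D/9$. The first equals the second plus
$$\big[(1-\beta_{t-1})x_{t-1}+\beta_{t-1}a_{t-1}\big]-\big[(1-\beta_t)x_t+\beta_ta_t\big],$$
which is a difference of two feasible points. Hence
$$R^j_t\le2D. \tag{8}$$

In round $t$, players $j,\dots,N$ perform exactly the step of Lemma 5, with $F=F^j_t$ and $R=R^j_t$. Parts (b) and (c), together with (5), give
$$\|y^j_{t+1}-y^j_t\|\le2(R^j_t+R^j_{t+1}),\qquad\mathrm{Gap}^j(y_t)\le9ND\,(3R^j_t+\beta_tD). \tag{9}$$

The quantity $R^j_{t+1}$ is obtained from $R'$ by replacing $F^j_t,\beta_t,a_t$ with their values at time $t+1$. Changing the operator moves each of the two vectors by at most $\eta\sqrt N\sum_{i<j}\|y^i_{t+1}-y^i_t\|$. Since $2\sqrt2\,\eta\sqrt N\le\frac14$, we obtain
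$$R^j_{t+1}\le\Big(1-\frac{\beta_t}2\Big)R^j_t+(\beta_t-\beta_{t+1})D+\beta_t\|a_{t+1}-a_t\|+\frac14\sum_{i<j}(R^i_t+R^i_{t+1}). \tag{10}$$
The weights $\lambda_i$ do not appear in (8), (9) or (10).

**Lemma 6.** *Let $\beta_t=\min\{\frac12,8t^{-q}\}$ with $0<q\le1$. Suppose $\|a_{t+1}-a_t\|\le D(t+1)^{-\alpha}$ for all $t$, where $0<\alpha\le1$. Then for all $j$ and all $t\ge2$,*
$$R^j_t\le\rho^j_t:=16D\,t^{-\alpha}(8/\beta_t)^{j-1}.$$

*Proof.* We use induction on $j$, and then on $t$. For $t\le8$ the claim follows from (8). For $t\ge8$ we have
$$\frac1t\le\frac{\beta_t}4,\qquad\beta_t-\beta_{t+1}\le\frac{\beta_t}{t+1},\qquad\rho^i_t\le\Big(1+\frac1t\Big)\rho^i_{t+1},\qquad\sum_{i<j}\rho^i_{t+1}\le\frac{2\beta_t}{15}\rho^j_{t+1}.$$
So the first term of (10) is at most $(1-\beta_t/4)\rho^j_{t+1}$. The next two terms total at most $2\beta_tD(t+1)^{-\alpha}\le\frac{\beta_t}8\rho^j_{t+1}$. The last term is at most $\frac14\cdot\frac{17}8\cdot\frac{2\beta_t}{15}\rho^j_{t+1}\le\frac{\beta_t}8\rho^j_{t+1}$. Adding these bounds gives $R^j_{t+1}\le\rho^j_{t+1}$. ∎

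**Proof of Theorem 2.** If $T\ge16^N$, then $\beta_T=8T^{-1/N}$, and Lemma 6 with $\alpha=1$ gives $R^j_T\le16DT^{-1/N}$. By (9), the relative gap is at most $504N\,T^{-1/N}$. If $T<16^N$, then (8) and (9) bound it by $58.5N\le936N\,T^{-1/N}$. ∎

**Remark 2.** Cai and Zheng (2023, Theorem 2) show that AOG with $\eta\le1/(\sqrt6L)$, in an $L$-Lipschitz monotone game, has $\min_{c\in N_{\mathcal X}(y_T)}\|V(y_T)+c\|=\mathcal O(D/(\eta T))$. For a monotone game, our normalization gives $\lambda_i=L_i$. By Lemma 4, their theorem applies in the norm $\|\cdot\|_{(1)}$ and gives relative gap $\mathcal O(N\sqrt\kappa/T)$. Corollary 1 shows that $\sqrt\kappa$ cannot be replaced by $\kappa^{o(1)}$, for any algorithm.

## 5 Known Horizon and Adversarial Regret

The recursion (10) also shows that reaching a small relative gap is easy when the earlier rounds are not judged.

**Theorem 3 (Known Horizon).** *Let $T\ge4$ satisfy $\beta:=8N\ln T/T\le\frac12$. If all players in a weighted monotone game use (4) with $\beta_t\equiv\beta$, then*
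$$\mathrm{RGap}(x_{T+1/2})\le\frac{100N^2\ln T}{T}.$$

*Proof.* Let $\rho^j_t=2D(8/\beta)^{j-1}(1-\beta/4)^{t-2}$. By (8), $R^j_2\le\rho^j_2$. By (10) and induction,
$$R^j_{t+1}\le\Big(1-\frac\beta2\Big)\rho^j_t+\frac12\sum_{i<j}\rho^i_t\le\Big(1-\frac\beta2+\frac\beta{15}\Big)\rho^j_t\le\rho^j_{t+1}.$$
We have $8/\beta\le T$ and $(1-\beta/4)^{T-2}\le e^{-\beta T/8}=T^{-N}$. Hence $R^j_T\le2D/T$, and (9) gives the claim. ∎

The anytime algorithm can be protected against arbitrary opponents. Moving the anchor slowly gives optimal regret for every $N$, at the cost of a factor $4$ in the exponent.

**Theorem 4 (Regret).** *Assume that gradients have norm at most $G$ and that player $i$ knows $N,L_i,D,G$. Each of the following pairs of guarantees is achieved by an uncoupled algorithm, with constants depending only on $N$. The rates hold in self-play in every weighted monotone game, and the regret bounds hold against arbitrary convex losses.*

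*(a) Relative gap $\mathcal O(T^{-1/N})$ and regret $\mathcal O(L_iD^2T^{1-1/N}+GD\sqrt T)$, for all $T\ge2$.*

*(b) Relative gap $\mathcal O(T^{-1/(4N)})$ and regret $\mathcal O((L_iD^2+GD)\sqrt T)$, for all $T\ge2$.*

The proof is in Appendix B.

## 6 Related Work

**Last-iterate convergence in monotone games.** The closest work is Cai and Zheng (2023). Update (4) is theirs apart from its parameters, and it builds on the iteration of Halpern (1967). Each of our potentials is a regularized form of the residual potential of Cai et al. (2022). Slowly vanishing regularization goes back to Bakushinskii and Polyak (1974). What we add to this analysis is the nested family of norms and the recursion (10). The earlier lower bounds for general first-order methods are of order $1/T$ (Ouyang and Xu, 2021; Yoon and Ryu, 2021). They judge a single output, so by Theorem 3 arguments of that kind cannot give Theorem 1.

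**Weights and payoff scales.** Rosen's weights appear in work on bandit learning in games (Bravo et al., 2018; Lin et al., 2022), where they are treated as constants of the game. Tsuchiya et al. (2026) give dynamics for finite games that need no knowledge of the payoff scale and are invariant under a common rescaling of all payoffs. Their guarantees concern regret and averaged play. We are not aware of an earlier last-iterate rate that is uniform over Rosen's weights.

**The cost of anytime guarantees.** Fiegel et al. (2025) show that last-iterate convergence limits exploration in zero-sum games with bandit feedback. Overshooting at the end of a flat region underlies anytime lower bounds for step-size schedules and non-adaptive methods in convex optimization (Kornowski and Shamir, 2024; Vernimmen and Glineur, 2026). Our walls use the same idea against adaptive algorithms.

**Hard instances.** The loss of player 1 is a chain in the style of Nesterov (2004), with thresholds and random directions as in Woodworth and Srebro (2016). Long winding paths are used in the fixed-point lower bounds of Hirsch et al. (1989). Composing sawtooth functions to multiply oscillations is also a known device; see Telgarsky (2016).

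## 7 Conclusion and Discussion

When each player is judged on her own scale, the optimal anytime last-iterate exponent in $N$-player monotone games is $1/N$. It is attained by a change to the anchor schedule of AOG.

Our bounds differ by a factor $(\log T)^{1/N}$. The lower bound uses dimension polynomial in $m$. It concerns guarantees that hold in all rounds simultaneously, and it does not determine the best rate for the expected gap of a randomized algorithm in each round separately. The best power of $\kappa$ in a $1/T$ guarantee also remains open; for two players it lies between $1/16$ and $1/2$.

**Open Question.** For $N\ge3$, can one algorithm have both $\mathcal O(\sqrt T)$ adversarial regret and relative gap $\widetilde{\mathcal O}(T^{-1/N})$?

## A Missing Proofs in Section 3

**Proof of Proposition 1.** The diameter of $\mathcal X$ is $\sqrt{4+64N}$. Let $U^i=\nabla_{x^i}f^i$. We first check that these gradients are Lipschitz, uniformly in $m$.

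- The map $w\mapsto(s_{j-1}-s_j)_j$ is $2$-Lipschitz, so $U^1$ is $5$-Lipschitz.
- In the $k$th summand of $Z^i$, the first factor is $1$-Lipschitz in $u^1$ and at most $\delta_k$. The second factor is bounded by $6$ and is $\mathcal O(1/\delta_k)$-Lipschitz. The summands have disjoint supports, so $Z^i$ is $\mathcal O(1)$-Lipschitz.
- The function $W$ vanishes on the boundaries of rooms and is $1$-Lipschitz in $(p,y)$ for $\|\cdot\|_\infty$.
- At almost every point, at most $2^{N-1}$ lattice tents and one exit tent have nonzero gradient. So $\Phi$ is $(2^{N-1}+1)$-Lipschitz in $p$.

Hence every $U^i$ is $B$-Lipschitz, for some $B$ depending only on $N$.

The gradient $U^i$ depends only on $x^1,\dots,x^i$. It is $\nu$-strongly monotone in $x^i$; for $i=N$ this uses that $W$ is non-decreasing in $y$. In particular, each loss is convex in its owner's action. For two profiles, put $d_i=\|x^i-x'^i\|$. Then
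$$\langle U^i(x)-U^i(x'),x^i-x'^i\rangle\ge\nu d_i^2-Bd_i\sum_{l<i}d_l .$$
Let $\theta=m^{-4}$ and $v_i=\theta^{i-1}d_i$. Since $V^i=\theta^{2(i-1)}U^i$,
$$\langle V(x)-V(x'),x-x'\rangle\ge\nu\sum_iv_i^2-B\sum_{l<i}\theta^{i-l}v_iv_l\ge\Big(\nu-\frac{B\theta}{1-\theta}\Big)\sum_iv_i^2 .$$
The right side is nonnegative for large $m$, because $\nu m^4\to\infty$. ∎

**Proof of Proposition 2.** Fix the algorithm's randomness and consider an auxiliary run of $m$ rounds. In round $t$ of this run, the feedback for player 1 is computed from $f^1$ with the summands $j>t$ deleted. The feedback for the other players is computed as if $u^1=0$. The action $\tilde w_t$ of player 1 in this run depends only on $e_1,\dots,e_{t-1}$.

The $e_j$ lie in different blocks, so $\mathbb E\sum_{j\ge t}\langle\tilde w_t,e_j\rangle^2\le1/n$. By Markov's inequality, with probability at least $1-4m/(n\tau^2)=1-\mathcal O(1/m)$,
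$$|\langle\tilde w_t,e_j\rangle|\le\tau/2\qquad\text{for all }t\le m\text{ and }t\le j\le m+1 .$$
On this event, $|s_j|\le\tau/2$ at $\tilde w_t$ for all $j\ge t$. So the deleted summands and their gradients vanish there. Also $|u^1|\le\tau\le1/8$, and in this range $Z^i=\nu u^i$ and $W=\Phi=0$. The auxiliary feedback is therefore the true feedback, and by induction on $t$ the two runs coincide. ∎

## B Proof of Theorem 4

Both algorithms use a standard safeguard. When a test fails, the player switches permanently to online gradient descent, whose regret is $\mathcal O(GD\sqrt T)$ (Zinkevich, 2003). The first round and the round in which the test fails each contribute at most $GD$ to the regret. We write $y_t$ and $g_t$ for the player's action and gradient in round $t$, and drop her index from all vectors.

**(a)** The player runs the algorithm of Theorem 2. In each round $t\ge2$ she tests whether
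$$\max_v\langle g_t,y_t-v\rangle\le1000NL_iD^2t^{-1/N}.$$
In self-play the test never fails. Against any opponents, the rounds that pass the test contribute at most $2000NL_iD^2T^{1-1/N}$ to her regret.

**(b)** The player runs (4) with
$$\beta_t=\min\{\tfrac12,8t^{-1/(4N)}\},\qquad a_1=x_1,\qquad a_{t+1}=a_t+\frac{\beta_t}{\sqrt t}(x_t-a_t).$$
Consider self-play, normalized as in Section 4.1. Lemma 6 applies with $\alpha=1/2$ and gives $R^j_t=\mathcal O(Dt^{-1/4})$ for all $j$. By (9), the relative gap is $\mathcal O(t^{-1/(4N)})$. By (9) and Lemma 5(b), both $\|g_t-g_{t-1}\|$ and $\|y_t-x_t\|$ are $\mathcal O(Dt^{-1/4})$ for $t\ge2$.

We use the one-step inequality for optimistic gradient descent (Rakhlin and Sridharan, 2013, proof of Lemma 1). If $y=\Pi[x-g']$ and $x'=\Pi[x-g]$, then for every feasible $v$,
$$\langle g,y-v\rangle\le\tfrac12\|x-v\|^2-\tfrac12\|x'-v\|^2+\|g-g'\|^2 .$$
With $d_t=x_t-a_t$, this gives
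$$\eta\langle g_t,y_t-v\rangle\le\tfrac12\|x_t-v\|^2-\tfrac12\|x_{t+1}-v\|^2+\eta^2\|g_t-g_{t-1}\|^2-\beta_t\langle d_t,y_t-v\rangle .$$
To bound the last term, write $y_t-v=(a_t-v)+d_t+(y_t-x_t)$. Expanding the anchor update gives
$$-\beta_t\langle d_t,a_t-v\rangle=\frac{\sqrt t}2\big(\|a_t-v\|^2-\|a_{t+1}-v\|^2\big)+\frac{\beta_t^2}{2\sqrt t}\|d_t\|^2 .$$
By Young's inequality,
$$-\beta_t\langle d_t,y_t-v\rangle\le\frac{\sqrt t}2\big(\|a_t-v\|^2-\|a_{t+1}-v\|^2\big)+\frac{\beta_t}2\|y_t-x_t\|^2 .$$
Summation by parts bounds the total of the anchor terms by $D^2\sqrt T/2$. The squared differences sum to $\mathcal O(D^2\sqrt T)$, and the remaining terms telescope. Undoing the normalization, in self-play we have
$$\max_v\sum_{t=2}^T\langle g_t,y_t-v\rangle\le C_NL_iD^2\sqrt T\qquad\text{for all }T\ge2,$$
where $C_N$ depends only on $N$. The player uses this inequality as her test. It never fails in self-play, and against any opponents it bounds her regret up to the switch. ∎
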